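# The Simulation Cost of Learning Correlations with the Energy Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy score is used to train simulators from one observation and $N$ simulations at a time. Langmore showed that in dimension $d$ it responds weakly to errors in correlations. We determine what this weakness costs, and how far a different loss can reduce the cost. Cost is measured by asymptotic variance relative to the Cramér–Rao bound. With independent members, the energy score loses a factor of order at least $d^2/N$ in all but $2d+3$ parameter directions, for any simulator, under moment conditions on the truth. With $p$ parameters, every loss trained by backpropagation loses at least $p/(Nd)$. In Gaussian covariance models, every homogeneous kernel score loses order $p^2/(Nd^2)$ or more. All three bounds are attained up to constants for banded correlations, and the last two with the exact leading constant for full correlation matrices. In that case antithetic pairs bring the energy score from $d^2/N$ down to the optimal order $d/N$.

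## 1 Introduction

A forecaster who trains a simulator sees one outcome $y\in\mathbb R^d$ per forecast, and can afford a small ensemble $x_1,\dots,x_N$. A standard loss is the kernel score

$$
s_\rho=\frac1N\sum_{n=1}^N\rho(x_n-y)-\frac1{2N(N-1)}\sum_{n\ne n'}\rho(x_n-x_{n'}).\tag{1}
$$

With $\rho(u)=|u|$, the Euclidean norm, this is the fair energy score [4, 5]. Its expectation is the squared energy distance $\mathcal D^2$ plus a constant. For Gaussians near $\mathcal N(0,I_d)$ whose means differ by $\mu$ and covariances by $\Delta$, Langmore [9] finds the leading terms

$$
\mathcal D^2\approx\frac{|\mu|^2}{(8d)^{1/2}}+\frac{2\|\Delta\|_F^2+\operatorname{Trace}(\Delta)^2}{(8d)^{3/2}}.\tag{2}
$$

He compares the gradient of (2) with that of an ideal loss $\|\Delta\|_F^2$, and argues that training may neglect off diagonal correlations.

The expansion alone cannot settle this, since a preconditioner can compensate for small curvature. No preconditioner changes the ratio of curvature to gradient noise. We therefore study $R$, the asymptotic variance of the trained parameters divided by the Cramér–Rao bound. Roughly, training needs $R$ times as many forecasts as maximum likelihood would. For a Gaussian model with $p$ unknown correlations, our results give

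$$
\begin{aligned}
R&\asymp 1+d^2/N&&\text{for the energy score},\\
R&\ge 8(p/d)^2/(N+1)&&\text{for every kernel score homogeneous of degree one},\\
R&\ge (p/d)/N&&\text{for every loss}.
\end{aligned}
$$

We construct scores attaining the last two lines. The first and third lower bounds extend to general simulators. For a full correlation matrix, the energy score needs order $d^2$ independent members to keep $R$ bounded. The best loss needs order $d$.

Weak sensitivity of the energy score to dependence was observed in [12], and its counterpart for two-sample tests is analyzed in [15]. Minimax rates in the number of observations, with error measured by energy type divergences, are given in [8]. The variance formula for minimum score estimators is standard [2], and in the classical method of simulated moments, simulation inflates the variance by only $1+1/N$ [10].

The closest work is by Briol, Barp, Duncan and Girolami [1]. They compute asymptotic variances of kernel estimators, including Gaussian location and scale models in high dimension, where the bandwidth $d^{1/4}$ used below already appears. Their number of simulations tends to infinity, which removes the noise term that dominates here. Domke [3] gives upper bounds, attained in the worst case, on the variance of reparameterization gradients. We know of no earlier lower bound over all losses or all homogeneous kernels, and no earlier statement of the $d^2/N$ law. Our examples use the patched scores of [11] and the antithetic variates of [6].

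Section 2 explains the two powers of $d$ informally. Section 3 states and discusses the results, and proves the lower bounds. Section 4 shows that they are attained.

## 2 Intuition from a single correlation

This section is heuristic and is not used in the proofs. Let $Y,Z\sim\mathcal N(0,I_d)$ and

$$X=Z+\tfrac\theta2\,(Z^{(2)},Z^{(1)},0,\dots,0),$$

where superscripts denote coordinates. To first order, $\theta$ is the correlation of the first two coordinates. By (2), the expected energy score has curvature about $(2d)^{-3/2}$ in $\theta$.

Now differentiate (1) at $\theta=0$. All distances are close to $\sqrt{2d}$, so the derivative contains the term

$$-\frac{Y^{(1)}\bar Z^{(2)}+Y^{(2)}\bar Z^{(1)}}{\sqrt{8d}},$$

where $\bar Z$ is the ensemble mean. This term has mean zero and variance $1/(4dN)$. Dividing by the squared curvature gives $2d^2/N$.

The noise comes from the first term of (2), and the signal from the second. A finite ensemble has a spurious mean, changing $\theta$ moves that mean, and the score weights means $d$ times more heavily than correlations. Pairing $Z$ with $-Z$ removes this noise.

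A second obstruction remains. For $X=(I+A)Z$, the gradient of any loss in the matrix $A$ has rank at most $N$. It lies in a space of dimension at most $Nd$ that is fixed before $Y$ is seen. Such a space can hold only a fraction $Nd/p$ of the information that $Y$ carries about $p$ parameters.

## 3 Lower bounds on the asymptotic variance

### 3.1 Statement of results

As in [9], we ignore the dependence of the forecast on time. A simulator is a map $X=g(\theta,Z)\in\mathbb R^d$, with parameter $\theta\in\mathbb R^p$ and noise $Z$. The observation $Y$ has the law of $g(0,Z)$. We assume that the Jacobian $v=\partial_\theta g(0,Z)\in\mathbb R^{d\times p}$ is square integrable. We also assume that the model has a density, with Fisher score $\ell(y)\in\mathbb R^p$ at $\theta=0$, and normalize $\theta$ so that

$$\mathbb E\,\ell(Y)=0,\qquad \mathbb E\,\ell(Y)\ell(Y)^T=I_p .$$

The ensemble noise $\mathcal Z=(Z_1,\dots,Z_N)$ is independent of $Y$. For a loss $s(x_1,\dots,x_N;y)$, backpropagation at $\theta=0$ gives the gradient

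$$G=\sum_{n=1}^N v_n^T\,\nabla_{x_n}s .$$

Define

$$
J=-\mathbb E\,G\,\ell(Y)^T,\qquad \Sigma=J^{-1}\,\mathbb E[GG^T]\,J^{-T},\qquad R=\frac{\operatorname{Trace}\Sigma}{p}.\tag{3}
$$

We set $R=\infty$ if $J$ is singular or $G$ is not square integrable. Statements about $\Sigma$ exclude these cases.

If the expected loss is minimized at the true parameter, whatever its value, then differentiating the first order condition shows that $J$ is its Hessian. Under the usual regularity conditions, $\Sigma/T$ is then the asymptotic covariance after $T$ forecasts, both for the minimizer of the average loss [14, Chapter 5] and for averaged stochastic gradient descent [13]. This is only the interpretation: our propositions concern the matrix (3). The Cramér–Rao bound corresponds to $\Sigma=I_p$. Multiplying $G$ by a fixed invertible matrix leaves $\Sigma$ unchanged.

**Proposition 3.1 (Every loss).** *For every simulator, every loss, and every joint law of $Z_1,\dots,Z_N$,*

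$$R\ge\max\Big\{1,\ \frac p{Nd}\Big\}.$$

From now on $N\ge2$, and the members are independent unless stated otherwise. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Assumptions 3.1.** *$Y$ has mean zero and covariance $C$. With $\xi=|Y|^2-\operatorname{Trace}C$, there is $K\ge1$ such that*

1. *$C\succeq K^{-1}I$;*
2. *$\|u\cdot Y\|_6\le K|u|$ for all $u$, and $\|\xi\|_6\le K\sqrt d$;*
3. *$\operatorname{Var}(Y\cdot AY)\le K^2\|A\|_F^2$ for all symmetric $A$.*

**Proposition 3.2 (The energy score).** *Suppose assumptions 3.1 hold. Let $b\in\mathbb R^p$ be a unit vector such that $b\cdot\ell(Y)$ is uncorrelated with the $2d+3$ variables*

$$Y_1,\dots,Y_d,\qquad \xi Y_1,\dots,\xi Y_d,\qquad \xi,\qquad \xi^2,\qquad Y\cdot CY.\tag{4}$$

*Then, for the energy score and any simulator,*

$$b\cdot\Sigma b\ge c_K\,\frac{d^2}{N},$$

*where $c_K>0$ depends only on $K$. In particular, all but at most $2d+3$ eigenvalues of $\Sigma$ are at least $c_Kd^2/N$.*

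Higher moments cost more.

**Corollary 3.3.** *If $Y\sim\mathcal N(0,I_d)$ and $b\cdot\ell(Y)=Y_1\cdots Y_k$, then the energy score has $b\cdot\Sigma b\ge c_k\,d^{2k-2}/N$, where $c_k>0$ depends only on $k$.*

The remaining results concern the Gaussian covariance model

$$X=\Big(I+\sum_{j=1}^p\theta_jA_j\Big)Z,\qquad Z\sim\mathcal N(0,I_d).\tag{5}$$

Here the $A_j$ are symmetric and the $\sqrt2A_j$ are orthonormal in the Frobenius inner product. Then $\ell_j(y)=y\cdot A_jy-\operatorname{Trace}A_j$ has the required normalization.

We call (1) a *homogeneous kernel score of degree* $\alpha\in(0,2)$ if

$$\rho(u)=\int(1-\cos\omega\cdot u)\,\nu(d\omega),\qquad \rho(tu)=|t|^\alpha\rho(u),$$

for a symmetric Lévy measure $\nu$, and $\rho$ has a weak gradient that is square integrable under $\mathcal N(0,2I)$. Rotation invariance is not assumed. Degree one includes every finite positive combination of energy scores, or continuous ranked probability scores, of linear transforms of the field.

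**Proposition 3.4 (Homogeneous kernels).** *In every model (5), every homogeneous kernel score of degree $\alpha$ has*

$$R\ge\frac{8}{(2-\alpha)^2}\,\frac{(p/d)^2}{N+1}.$$

The *band model* of width $M$ is (5) with one matrix $(e_ie_j^T+e_je_i^T)/2$ for each pair with $0<j-i\le M$. It has $M/2\le p/d\le M$. The case $M=d-1$ leaves all correlations free.

**Proposition 3.5 (The bounds are attained).** *Consider the band model with $d\ge3$ and $1\le M\le d-1$. All implied constants below are absolute.*

*(a) The energy score has*
$$R=\big(1+O(d^{-1/2})\big)\Big(1+\frac{2d^2(N+1)}{N(N-1)}\Big).$$

*(b) A sum of energy scores over patches of length $m=\min\{d,3M\}$ has $R\lesssim1+M^2/N$.*

*(c) The same score with $N/2\ge2$ antithetic pairs has $R\lesssim1+M/N$. So does a sum of Gaussian kernel scores of bandwidth $m^{1/4}$ over these patches, with independent members.*

*(d) For $M=d-1$, a proper quadratic kernel score has*
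$$R=1+\frac{d+2}{2N}+\frac{d-1}{N(N-1)}.$$

*Each score can be made strictly proper, on laws with finite second moments, with an arbitrarily small change in $R$.*

### 3.2 On satisfying assumptions 3.1

The assumptions hold for the $M$-dependent sequences considered in [9], provided they are centered, have bounded twelfth moments, and satisfy condition 1. For condition 2, split the indices by residue modulo $M+1$ and apply Rosenthal's inequality to each independent subsequence. For condition 3, write

$$\operatorname{Var}(Y\cdot AY)=2\operatorname{Trace}(ACAC)+\sum_{i,j,k,l} A_{ij}A_{kl}\,\kappa_{ijkl}.$$

The fourth cumulants $\kappa_{ijkl}$ are bounded, and vanish unless all four indices lie within $3M$ of each other. Hence $K$ does not depend on $d$.

The directions excluded by (4) change the mean, the skewness vector $\mathbb E|Y|^2Y$, or one of three measures of overall spread. In the band model no direction is excluded, by sign symmetry.

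### 3.3 Interpretation and applications

Table 1 combines the lower bounds with the examples.

| Loss | Band of width $M$ (order of $R$) | All correlations (leading term of $R$) |
|---|---|---|
| Energy score | $1+d^2/N$ | $2d^2/N$, for $1\ll N\ll d^2$ |
| Best homogeneous kernel score of degree one | $1+M^2/N$ | $2d^2/N$, for $1\ll N\ll d^2$ |
| Best of all losses and ensemble designs | $1+M/N$ | $d/(2N)$, for $1\ll N\ll d$ |

*Table 1. Variance relative to the Cramér–Rao bound. The first two rows use independent members.*

**The cost is due to simulation.** Letting $N\to\infty$ in proposition 3.5(a) gives $R=1+O(d^{-1/2})$. The small coefficient in (2) is therefore harmless when the score can be evaluated exactly. With two members, $R\sim3d^2$.

**A larger field can give a worse estimate.** Suppose one parameter sets all $d-1$ lag one correlations. Its Fisher information is $d-1$. For the energy score in the band model, $J$ and $\Sigma$ are multiples of the identity (by lemma 4.1 and permutation symmetry), so this submodel has the same $R$. At fixed $N$, the variance per forecast grows like $d$, while that of maximum likelihood falls like $1/d$.

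**How far the loss can be improved.** Patches help when the unknown correlations are local. When all correlations are unknown and $1\ll N\ll d^2$, no homogeneous kernel score of degree one improves even the leading constant of the energy score. Antithetic pairs or a narrow Gaussian kernel gain a factor of order $d$ when $N\lesssim d$, and no loss gains more. For centered laws, the divergence of the score in part (d) is proportional to the off diagonal part of the ideal loss $\|\Delta\|_F^2$ of [9]. That score is asymptotically optimal for $1\ll N\ll d$, and it still loses a factor $d/(2N)$.

**Scope.** Propositions 3.1 and 3.2 use only the part of $G$ that varies with $Y$. They are unaffected by changing the spread term in (1), or by adding a control variate that depends only on $\mathcal Z$. They also cover reuse of an observation with fresh ensembles, if $N$ counts all simulations spent on it.

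All our bounds are local to a correctly specified model, and assume that each ensemble is scored against one observation. They concern training by backpropagation through the members, and do not restrict estimators that use the model density. Proposition 3.4 and the matching examples are proved only for Gaussian models.

### 3.4 Proof of proposition 3.1

Put $F=-J^{-1}(G-\mathbb E[G\mid\mathcal Z])$. Then $\mathbb E\,F\ell(Y)^T=I_p$ and $\mathbb E|F|^2\le pR$.

The vector $F$ lies in the span of the $Nd$ columns of $J^{-1}v_1^T,\dots,J^{-1}v_N^T$. Let $\Pi$ be the orthogonal projection onto this span. It is independent of $Y$, so

$$\mathbb E|\Pi\ell(Y)|^2=\mathbb E\operatorname{Trace}\Pi\le\min\{p,Nd\}.$$

By Cauchy–Schwarz,

$$p^2=\big(\mathbb E\,F\cdot\Pi\ell(Y)\big)^2\le pR\,\min\{p,Nd\}.\qquad\square$$

### 3.5 Proof of proposition 3.2 and corollary 3.3

Let $\gamma(x,y)=(x-y)/|x-y|$ and $\varphi=b\cdot\ell(Y)$. A member at $x$ sees the observation only through $\gamma(x,Y)$. We will show that every component of this vector is nearly uncorrelated with $\varphi$. Write $\operatorname{sd}$ for standard deviation, and $X=g(0,Z)$.

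**Lemma 3.6.** *Suppose that, for all $x,u\in\mathbb R^d$,*

$$|\mathbb E[\varphi\;u\cdot\gamma(x,Y)]|\le r(x)\operatorname{sd}(u\cdot\gamma(x,Y)).$$

*Then the energy score has $b\cdot\Sigma b\ge1/(N\,\mathbb E\,r(X)^2)$. The value $r(x)=1$ is always admissible.*

*Proof.* Put $a=J^{-T}b$ and $\psi(Z,Y)=(va)\cdot\gamma(X,Y)$. Then $a\cdot G$ equals $N^{-1}\sum_n\psi(Z_n,Y)$ plus a function of $\mathcal Z$. Let $S=\mathbb E\operatorname{Var}(\psi\mid Z)$. Since the members are independent,

$$b\cdot\Sigma b=\mathbb E(a\cdot G)^2\ge\mathbb E\operatorname{Var}(a\cdot G\mid\mathcal Z)=\frac SN+\frac{N-1}N\operatorname{Var}\big(\mathbb E[\psi\mid Y]\big)\ge\frac SN .$$

On the other hand $1=a\cdot Jb=-\mathbb E[\psi\varphi]$. Conditioning on $Z$ and using the hypothesis gives $1\le S\,\mathbb E\,r(X)^2$. The last claim holds because $\varphi$ has mean zero and variance one. $\square$

For the rest of this subsection, implied constants depend only on $K$. Note that $\operatorname{Trace}C\asymp d$. Let $\beta\cdot Y$ be the $L^2$ projection of $\xi$ onto linear functions of $Y$. Conditions 1 and 2 give $|\beta|\lesssim\sqrt d$. Call $x$ *typical* if

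$$|x|^2\le2\operatorname{Trace}C\quad\text{and}\quad|\beta\cdot x|\le\operatorname{Trace}C .$$

By Markov's inequality with sixth moments, $X$ is typical except with probability $O(d^{-3})$.

**Lemma 3.7.** *Let $d$ be large in terms of $K$, let $x$ be typical, and let $|u|=1$. Then*

$$\operatorname{sd}(u\cdot\gamma(x,Y))\gtrsim d^{-1/2}.\tag{6}$$

*If $\varphi$ is uncorrelated with the variables (4), and $\Delta=\mathbb E[\varphi\,YY^T]$, then*

$$|\mathbb E[\varphi\;u\cdot\gamma(x,Y)]|\lesssim d^{-3/2}\big(1+|\Delta x|+|x\cdot\Delta x|\big).\tag{7}$$

*Proof.* Put

$$\sigma^2=|x|^2+\operatorname{Trace}C,\qquad t=u\cdot x,\qquad\eta=\frac{\xi-2x\cdot Y}{\sigma^2}.$$

Then $\sigma^2\asymp d$, $|t|\lesssim\sqrt d$, $\|\eta\|_6\lesssim d^{-1/2}$, and $|x-Y|^2=\sigma^2(1+\eta)$. We approximate

$$f:=\sigma\,u\cdot\gamma(x,Y)=(t-u\cdot Y)(1+\eta)^{-1/2}$$

by

$$f_0:=t-\Big(u\cdot Y+\frac{t\eta}2\Big)+\frac{3t\eta^2}8+\frac{(u\cdot Y)\eta}2 .$$

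We have $|f-f_0|\lesssim\sqrt d\,|\eta|^3+|u\cdot Y|\eta^2$. When $|\eta|\le1/2$ this is Taylor's theorem. When $|\eta|>1/2$, both $|f|\le\sigma$ and $|f_0|$ satisfy the bound separately. Hölder's inequality now gives

$$\|f-f_0\|_2\lesssim1/d.\tag{8}$$

The last two terms of $f_0$ have $L^2$ norm $O(d^{-1/2})$. So (6) follows if $u\cdot Y+t\eta/2$ has standard deviation $\gtrsim1$. Its projection onto linear functions is $w\cdot Y$, where

$$w=u-\frac{t\,(x-\beta/2)}{\sigma^2},\qquad w\cdot x=t\,\frac{\operatorname{Trace}C+\beta\cdot x/2}{\sigma^2}.$$

Since $x$ is typical, $|t|\le6|w||x|$. Therefore

$$1=|u|\le|w|\Big(1+\frac{6|x|\,|x-\beta/2|}{\sigma^2}\Big)\lesssim|w|,$$

and condition 1 gives (6).

For (7), expand $f_0$ in $\xi$ and $Y$. Every term is a constant or a combination of the variables (4), except those containing $(x\cdot Y)^2$ and $(u\cdot Y)(x\cdot Y)$. Thus

$$\mathbb E[\varphi f_0]=\frac{3t}{2\sigma^4}\,x\cdot\Delta x-\frac{u\cdot\Delta x}{\sigma^2}.$$

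Combine this with (8) and divide by $\sigma$. $\square$

*Proof of proposition 3.2.* For bounded $d$, use $r=1$ in lemma 3.6. For large $d$, lemma 3.7 lets us take

$$r(x)\lesssim\frac{1+|\Delta x|+|x\cdot\Delta x|}{d}$$

at typical $x$, and $r(x)=1$ elsewhere.

Condition 3 gives $\|\Delta\|_F^2=\mathbb E[\varphi\;Y\cdot\Delta Y]\le K\|\Delta\|_F$. Hence $\|\Delta\|_F\le K$ and $\mathbb E|\Delta X|^2\lesssim1$. Also

$$\mathbb E[X\cdot\Delta X]=\operatorname{Trace}(C\Delta)=\mathbb E[\varphi\;Y\cdot CY]=0,$$

so $\mathbb E(X\cdot\Delta X)^2\lesssim1$, again by condition 3. It follows that $\mathbb E\,r(X)^2\lesssim d^{-2}$, and lemma 3.6 gives the bound.

The admissible $b$ are the unit vectors of a subspace of codimension at most $2d+3$. The eigenvalue statement follows from the min-max principle. $\square$

*Proof of corollary 3.3.* Constants now depend on $k$, and we may assume $d$ is large. Put

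$$q(w)=\partial_1\cdots\partial_k|w|=\text{const}\cdot w_1\cdots w_k\,|w|^{1-2k}.$$

Gaussian integration by parts gives $\mathbb E[\varphi\,\gamma(x,Y)]=(-1)^k\,\mathbb E\nabla q(x-Y)$. Moreover

$$|\nabla q(w)|\lesssim\Big(\max_{i\le k}\frac{|w_i|}{|w|}\Big)^{k-1}|w|^{-k}.$$

The length and direction of $X-Y\sim\mathcal N(0,2I)$ are independent, so $\mathbb E|\nabla q(X-Y)|^2\lesssim d^{1-k}d^{-k}$.

By (6) we may take $r(x)\lesssim\sqrt d\,\mathbb E|\nabla q(x-Y)|$ at typical $x$. Here $\beta=0$, so atypical $x$ have exponentially small probability. Thus $\mathbb E\,r(X)^2\lesssim d^{2-2k}$, and lemma 3.6 applies. $\square$

### 3.6 Proof of proposition 3.4

Put $\tilde\nu(d\omega)=e^{-|\omega|^2}\nu(d\omega)$ and $W=\int\omega\omega^T\,d\tilde\nu$. The matrix $W$ is the curvature of the score in the mean. We show that $W$ bounds the noise from below, and that homogeneity makes it bound the total signal from above.

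**Lemma 3.8.** *In model (5),*

$$J_{jk}=\int(\omega\cdot A_j\omega)(\omega\cdot A_k\omega)\,d\tilde\nu,\qquad\int|\omega|^2\,\omega\omega^T\,d\tilde\nu=\Big(1-\frac\alpha2\Big)W.\tag{9}$$

*For $a\in\mathbb R^p$ and $B=\sum_ja_jA_j$,*

$$\mathbb E(a\cdot G)^2\ge\frac{\|BW\|_F^2}{N+1}.\tag{10}$$

*Proof.* The spread term does not involve $Y$. Integration by parts in $Z$ therefore gives

$$J_{jk}=-\mathbb E[\nabla\rho(Z-Y)\cdot A_jZ\;\ell_k(Y)]=-\mathbb E[\rho(Z-Y)\,\ell_j(Z)\,\ell_k(Y)].$$

The first identity follows from $\mathbb E[e^{i\omega\cdot Z}\ell_j(Z)]=-(\omega\cdot A_j\omega)e^{-|\omega|^2/2}$.

By uniqueness of the Lévy measure, the image of $\nu$ under $\omega\mapsto t\omega$ is $t^\alpha\nu$. Hence $\int\omega\omega^Te^{-t^2|\omega|^2}d\nu=t^{\alpha-2}W$. Differentiating at $t=1$ gives the second identity.

For (10), let $\zeta\sim\mathcal N(0,I/(N+1))$ be the average of $Z_1,\dots,Z_N,Y$. It is independent of the differences between these points. Write

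$$a\cdot G=\sum_n\nabla_{x_n}s\cdot B(Z_n-\zeta)+h\cdot B\zeta,\qquad h=\sum_n\nabla_{x_n}s=\frac1N\sum_n\nabla\rho(Z_n-Y).$$

Both the first sum and $h$ are functions of the differences. Conditioning on them gives $\mathbb E(a\cdot G)^2\ge\mathbb E|Bh|^2/(N+1)$.

With $U=Z-Y$ we have $\mathbb E[Y\mid U]=-U/2$. Integrating by parts,

$$\mathbb E\,hY^T=-\tfrac12\mathbb E\,\nabla\rho(U)U^T=-\mathbb E\big[\rho(U)\big(\tfrac14UU^T-\tfrac12I\big)\big]=-W.$$

Bessel's inequality for the orthonormal variables $Y_1,\dots,Y_d$ gives $\mathbb E|Bh|^2\ge\|BW\|_F^2$. $\square$

*Proof of proposition 3.4.* Assume $R<\infty$. Put

$$B_k=\sum_j(J^{-1})_{kj}A_j,\qquad B_k'=W^{1/2}B_kW^{1/2}.$$

Since $\|B_k'\|_F^2=\operatorname{Trace}((B_kW)^2)\le\|B_kW\|_F^2$, inequality (10) gives

$$(N+1)\,pR\ge\sum_{k=1}^p\|B_k'\|_F^2.\tag{11}$$

The measure $\nu$ is carried by the range of $W$. On this range put $\omega'=W^{-1/2}\omega$. Define a linear map $L$ from $d\times d$ matrices to $\mathbb R^p$ by

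$$(LQ)_j=\int(\omega\cdot A_j\omega)(\omega'\cdot Q\omega')\,d\tilde\nu .$$

By (9), $LB_k'$ is the $k$th coordinate vector. So the $B_k'$ are the columns of a right inverse of $L$.

The map $L$ is an integral of rank one maps, and $\sum_j(\omega\cdot A_j\omega)^2\le|\omega|^4/2$. Its singular values $\lambda_1,\dots,\lambda_p$ therefore satisfy, by (9),

$$\sum_k\lambda_k\le\frac1{\sqrt2}\int|\omega|^2|\omega'|^2\,d\tilde\nu=\frac{2-\alpha}{\sqrt8}\operatorname{rank}W\le\frac{(2-\alpha)d}{\sqrt8}.$$

Among right inverses, the pseudoinverse has the least Frobenius norm. Together with Jensen's inequality this gives

$$\sum_k\|B_k'\|_F^2\ge\sum_k\lambda_k^{-2}\ge\frac{p^3}{(\sum_k\lambda_k)^2}\ge\frac{8p^3}{(2-\alpha)^2d^2}.$$

Insert this in (11). $\square$

## 4 Verification of sharpness

We prove proposition 3.5. In (1) we now allow a symmetric kernel $\rho(x,y)$ in place of $\rho(x-y)$. Every kernel used below is unchanged when one coordinate changes sign in both arguments. In this section $x,y$ are independent $\mathcal N(0,I_d)$ vectors, $u=x-y$, and remainders are measured in $L^2$.

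Fix a pair $e=\{i,j\}$ in the band, so that $\ell_e(y)=y_iy_j$. Write the Hoeffding decomposition [7]

$$\psi(x,y):=\tfrac12\big(x_j\partial_{x_i}+x_i\partial_{x_j}\big)\rho(x,y)=\psi_1(x)+\psi_2(y)+\psi_{12}(x,y),$$

where $\psi_2$ has mean zero and $\psi_{12}$ has mean zero in each argument. Let $\psi_{12}^*(x,y)=\psi_{12}(y,x)$.

**Lemma 4.1.** *The matrices $J$ and $\Sigma$ are diagonal, with $J_{ee}=-\mathbb E[\psi_2(y)\,y_iy_j]$ and*

$$J_{ee}^2\,\Sigma_{ee}=\Big(1+\frac1N\Big)\|\psi_2\|_2^2+\frac{\|\psi_{12}\|_2^2}N+\frac{\|\psi_{12}\|_2^2+\mathbb E[\psi_{12}\psi_{12}^*]}{N(N-1)}.\tag{12}$$

*Proof.* Changing the sign of coordinate $k$ in $Y$ and in every $Z_n$ changes the sign of $G_e$ and $\ell_e$ exactly when $k\in e$. So the off diagonal entries vanish. In $G_e$ the function $\psi_1$ cancels, leaving

$$G_e=\psi_2(Y)-\frac1N\sum_n\psi_2(Z_n)+\frac1N\sum_n\psi_{12}(Z_n,Y)-\frac1{N(N-1)}\sum_{n\ne n'}\psi_{12}(Z_n,Z_{n'}).$$

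All summands are uncorrelated, except $\psi_{12}(Z_n,Z_{n'})$ with $\psi_{12}(Z_{n'},Z_n)$. Only $\psi_2(Y)$ is correlated with $\ell_e(Y)$. $\square$

**Expansion of the energy kernel.** Let $P$ be a set of $m\ge3$ coordinates containing $i$, and let $\rho_P=|u_P|$. The direction $u_P/|u_P|$ is uniform and independent of $t=|u_P|/\sqrt{2m}$. Each coordinate of the direction has $L^6$ norm $O(m^{-1/2})$, and so does $t-1$. Hölder's inequality gives, whether or not $j\in P$,

$$\tfrac12x_j\partial_i\rho_P=\frac{x_ju_i}{2|u_P|}=\frac{x_jx_i-x_jy_i}{\sqrt{8m}}+O(m^{-1}).\tag{13}$$

If $j\notin P$, this term has mean zero in $x$. If $j\in P$, its mean in $x$ is $\frac12\mathbb E_x\partial_i\partial_j\rho_P$, by integration by parts. Now

$$\partial_i\partial_j\rho_P=-\frac{u_iu_j}{|u_P|^3}=-\frac{u_iu_j}{(2m)^{3/2}}-\frac{u_iu_j}{|u_P|^2}\cdot\frac{t^{-1}-t^2}{\sqrt{2m}}.$$

Each of $\mathbb Et^{-2}$, $\mathbb Et$ and $\mathbb Et^4$ is $1+O(1/m)$, so the last term is $O(m^{-2})$. Hence

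$$\mathbb E_x\,\partial_i\partial_j\rho_P=-\frac{y_iy_j}{(2m)^{3/2}}+O(m^{-2}).\tag{14}$$

A patch containing both $i$ and $j$ thus contributes $(2m)^{-3/2}(1+O(m^{-1/2}))$ to $J_{ee}$. By (9) this contribution is positive for every $m$, so it is of order $m^{-3/2}$ for all $m\ge3$.

*Proof of (a).* Take $P=\{1,\dots,d\}$. By (13) and (14),

$$\psi_2=-\frac{y_iy_j}{(2d)^{3/2}}+O(d^{-2}),\qquad\psi_{12}=-\frac{x_jy_i+x_iy_j}{\sqrt{8d}}+O(d^{-1}).$$

Up to factors $1+O(d^{-1/2})$, both $J_{ee}^2$ and $\|\psi_2\|_2^2$ equal $(2d)^{-3}$, and both $\|\psi_{12}\|_2^2$ and $\mathbb E[\psi_{12}\psi_{12}^*]$ equal $1/(4d)$. Insert these in (12). The extra term $1/N$ is absorbed in the error. $\square$

*Proof of (b).* Use the intervals of length $m=\min\{d,3M\}$ that start at $1,M+1,2M+1,\dots$ and fit in $\{1,\dots,d\}$, together with the interval of length $m$ ending at $d$. Every pair in the band lies in some patch, and every coordinate lies in at most four.

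Take $\rho=\sum_P\rho_P$. Then $\psi$ is a sum of at most eight terms of the form (13), so

$$J_{ee}\gtrsim m^{-3/2},\qquad\|\psi_2\|_2\lesssim m^{-3/2},\qquad\|\psi_{12}\|_2\lesssim m^{-1/2}.$$

By (12), $\Sigma_{ee}\lesssim1+m^2/N$. $\square$

*Proof of (c).* For antithetic pairs, use the members $g(\theta,\pm Z_n)$ for $n\le N/2$, and average the spread term only over members from different pairs. This leaves the expected score unchanged. In model (5) the resulting loss is (1) with $N/2$ independent members and kernel

$$\tfrac12\big(\rho(x-y)+\rho(x+y)\big).$$

So $\psi$ is replaced by its even part in $y$. This preserves $J_{ee}$ and does not increase $\|\psi_2\|_2$. It removes the term $x_jy_i$ from (13), while $x_jx_i$ belongs to $\psi_1$. Hence $\|\psi_{12}\|_2\lesssim m^{-1}$, and (12) gives $\Sigma_{ee}\lesssim1+m/N$.

For the Gaussian kernel, take $\rho=\sum_P(1-k_P)$, where $k_P=e^{-\tau|u_P|^2/2}$ and $\tau=m^{-1/2}$. Put $\kappa=(1+2\tau)^{-m/2}\ge e^{-m\tau}$. For a fixed vector $z$,

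$$\mathbb E\,k_P(u+z)=\kappa\exp\Big(-\frac{\tau|z_P|^2}{2(1+2\tau)}\Big).$$

A patch containing both $i$ and $j$ therefore contributes

$$\mathbb E\,\partial_i^2\partial_j^2k_P=\frac{\tau^2\kappa}{(1+2\tau)^2}\asymp\tau^2\kappa$$

to $J_{ee}$, and the other patches contribute zero. Since $\log(1+w)\ge w-w^2/2$ for $w\ge0$,

$$\|k_P\|_4=(1+8\tau)^{-m/8}\le e^{-m\tau+4m\tau^2}\le e^4\kappa .$$

We have $\partial_ik_P=-\tau u_ik_P$ and $\partial_i\partial_jk_P=\tau^2u_iu_jk_P$ for indices in $P$. Hölder's inequality gives $\|\psi_2\|_2\lesssim\tau^2\kappa$ and $\|\psi_{12}\|_2\le\|\psi\|_2\lesssim\tau\kappa$. By (12),

$$\Sigma_{ee}\lesssim1+\frac{1}{\tau^2N}=1+\frac mN.\qquad\square$$

*Proof of (d).* Take $\rho(x,y)=-\ell(x)\cdot\ell(y)$. The divergence of this score is $\frac12|\mathbb E\ell(X)-\mathbb E\ell(Y)|^2$, so it is proper. Differentiating gives $\psi_2=-y_iy_j$ and

$$\psi_{12}=-\tfrac12\,y_iy_j\,(x_i^2+x_j^2-2)-\tfrac12\,(x_jy_i+x_iy_j)\sum_{k\ne i,j}x_ky_k .$$

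Hence

$$J_{ee}=\|\psi_2\|_2=1,\qquad\|\psi_{12}\|_2^2=\frac d2,\qquad\mathbb E[\psi_{12}\psi_{12}^*]=\frac{d-2}2 .$$

Insert these in (12). $\square$

Finally, adding $\varepsilon|x-y|$ to any of these kernels makes the score strictly proper [5]. The quantities in (12) are continuous in $\varepsilon$, and $J_{ee}>0$ at $\varepsilon=0$. This proves the last claim of proposition 3.5.
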